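# Estimating an Unknown Functional Index from Quasi-Associated Time Series: Dimension-Free Rates under Polynomial Decay of Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We estimate the regression function of the single functional index model when both the link and the index are unknown. The data form a bounded, strictly stationary, quasi-associated sequence whose covariance coefficients are $O(k^{-a})$. The index ranges over the whole unit ball of a Hilbert space, and nothing else is assumed about the law of the curves. For a link of Hölder smoothness $\beta$ and $a\ge 8+7/\beta$, a least squares estimator has mean squared prediction error at most $n^{-\kappa+o(1)}$, where $\kappa=\min\{1/2,\ \beta/(\beta+1+1/a)\}$. When $\beta\ge 1+1/a$, this is the minimax exponent of independent sampling. When the covariances decay faster than every power, the independent exponent is attained for every $\beta>0$. The main tool is a symmetrization inequality for quasi-associated data that needs no coupling with an independent sequence.

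**Keywords:**

- *single functional index model; unknown index; quasi-association; minimax rate; uniform law of large numbers; symmetrization.*

**AMS Subject Classification:**

- 62G08, 62G20, 62M10, 62R10.

## 1. INTRODUCTION

The single functional index model of [11] explains a real response $Y$ by a curve $X$ through one projection $\langle\theta,X\rangle$. Its purpose is to avoid the very slow rates of fully nonparametric functional regression. When $\theta$ is given, the problem is one-dimensional. The model therefore serves its purpose only if the infinite-dimensional parameter $\theta$ can be learned at a reasonable cost.

For independent data, cross-validated selection of the index is studied in [1], and polynomial prediction rates are obtained in [8]. Dimension-free bounds are given in [12] for monotone links, and in [3] for the laws of all one-dimensional projections. Finite-dimensional indices under mixing are treated in [20].

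Bouzebda, Laksaci and Mohammedi [4] replace mixing by quasi-association, a covariance inequality introduced in [6] and extended to Hilbert spaces in [10]. They obtain pointwise rates and asymptotic normality for a known index and geometrically decaying covariances. They leave the estimation of the index as an open direction, and they expect dependence to slow convergence.

The usual methods do not settle this question when the covariances decay polynomially. A union bound over indices needs exponential inequalities such as that of [13], and these are then false (see Section 5.1). The blocking method of [21] needs a coupling with independent blocks, which the covariance inequality does not provide. The maximal inequalities of [9] assume absolute regularity or $\rho$-mixing, and Theorem 1 of [22] assumes geometric strong mixing.

We show that, for bounded stationary data, the index can nevertheless be learned without loss in the exponent. For each smoothness $\beta>1$, polynomial decay of a sufficiently high fixed order gives the minimax risk $n^{-1/2+o(1)}$, as under independence. For $\beta\le1$ and large $a$, our exponent is within $O(1/a)$ of the independent exponent $\beta/(\beta+1)$. The latter is attained under any superpolynomial decay, and in particular under the geometric decay of [4].

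These rates follow from a uniform law of large numbers over all directions $\theta$ and all smooth functions of $(Y,\langle\theta,X\rangle)$. It plays the role that symmetrization and the contraction principle [14] play for independent data. To prove it, we use quasi-association to show that a Markov chain on half-samples has a spectral gap. We then reveal the least favourable direction gradually, letting the chain run between successive revelations.

Several ingredients are borrowed. Removing a small set to turn a covariance bound into a spectral bound is in the spirit of [5, Section 2.4]. Running a chain for a time logarithmic in a linear dimension is suggested by [16]. Conditional information given a double sample comes from [17], chaining of information bounds from [2], and Gaussian perturbation of the parameter from the PAC-Bayesian literature, for instance [7].

Section 2 presents the model and the estimator, and Section 3 the assumptions. The results are stated in Section 4 and discussed in Section 5. Section 6 contains the proofs.

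## 2. MODEL AND ESTIMATOR

Let $H$ be an infinite-dimensional separable real Hilbert space with orthonormal basis $(e_p)_{p\ge1}$. For $Z_i=(X_i,Y_i)\in H\times\mathbb R$, put $Z_i^0=Y_i$ and $Z_i^p=\langle X_i,e_p\rangle$.

**Definition 2.1** ([6, 10]). The sequence $(Z_i)$ is quasi-associated if
$$
|\mathrm{Cov}(F,G)|\le \mathrm{Lip}(F)\,\mathrm{Lip}(G)\sum_{i\in I}\sum_{j\in J}\sum_{p,p'\le d}|\mathrm{Cov}(Z_i^p,Z_j^{p'})| \tag{2.1}
$$
for every $d$, all disjoint finite sets $I,J$, and all bounded Lipschitz functions $F$ of $(Z_i^p)_{i\in I,p\le d}$ and $G$ of $(Z_j^p)_{j\in J,p\le d}$. Lipschitz constants refer to the $\ell^1$ norm.

The model is
$$
Y_i=r(\langle\theta^*,X_i\rangle)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid X_i)=0, \tag{2.2}
$$
with $r$ and $\theta^*$ unknown. The risk of an estimator $\widehat m$ is
$$
\mathcal R(\widehat m)=\mathbb E\int\big(\widehat m(x)-r(\langle\theta^*,x\rangle)\big)^2\,dP_X(x).
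$$

For a function that is $2\pi$-periodic in each of one or two variables, $\|\cdot\|_\beta$ denotes the Hölder norm. It controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder constant, of the remaining order, of the highest ones. Given the constants $\beta,M,a$ of Section 3, set
$$
\kappa=\min\Big\{\frac12,\ \frac{\beta}{\beta+1+1/a}\Big\},
$$
and let $\omega_n$ be the largest power of two not exceeding $n^{\kappa/(2\beta)}$. Let $\mathcal S_n$ be the set of real trigonometric polynomials $s$ of degree at most $2\omega_n$ with $\|s\|_\beta\le3M$. Our estimator is $\widehat m_n(x)=\widehat r(\langle\widehat\theta,x\rangle)$, where
$$
(\widehat r,\widehat\theta)\in\operatorname*{arg\,min}_{s\in\mathcal S_n,\ \|\theta\|\le1}\ \sum_{i=1}^n\big(Y_i-s(\langle\theta,X_i\rangle)\big)^2. \tag{2.3}
$$
The minimum exists, since $\theta$ may be taken in the span of the observed curves. We fix a measurable minimizer.

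## 3. ASSUMPTIONS AND NOTATION

**(H₁)** The sequence $(Z_i)$ is strictly stationary, with $\|X_i\|\le1$ and $|Y_i|\le1$.

**(H₂)** The sequence $(Z_i)$ is quasi-associated, and for some $a\ge8$ and $\Lambda<\infty$,
$$
\lambda_k:=\sum_{p,p'\ge0}|\mathrm{Cov}(Z_0^p,Z_k^{p'})|\le\Lambda k^{-a},\qquad k\ge1.
$$

**(H₃)** Model (2.2) holds with $\|\theta^*\|\le1$ and with a $2\pi$-periodic link satisfying $\|r\|_\beta\le M$, where $\beta,M>0$.

The letters $C,c$ denote positive constants depending only on $a,\Lambda,\beta,M$. We write $K_n$ for any factor of the form $\exp(C\sqrt{\log n})$, so that $K_n=n^{o(1)}$. These quantities may change from line to line. We put
$$
\ell=\big\lceil n^{7/(2(a-1))}\big\rceil\le2\sqrt n .
$$
Let $\mathcal T_\omega$ be the set of real trigonometric polynomials $\varphi(y,u)$ of degree at most $\omega$ in each variable with $\|\varphi\|_\infty\le1$. Define
$$
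D_n(\varphi)=\sup_{\|\theta\|\le1}\Big|\frac1n\sum_{i=1}^n\varphi(Y_i,\langle\theta,X_i\rangle)-\mathbb E\varphi(Y_0,\langle\theta,X_0\rangle)\Big|.
$$

**Some comments on the assumptions**

Periodicity in (H₃) is a normalization, since a Hölder function on $[-1,1]$ has a periodic extension of comparable norm. We need no small-ball condition, no decay of the eigenvalues of the covariance operator and no smoothness of the index. The errors may depend on each other and on all the curves. On the other hand, (H₁) requires bounded data, which [4] does not.

## 4. MAIN RESULTS

### 4.1. The rate of convergence

**Theorem 4.1.** *Under (H₁)–(H₃), if $a\ge8+7/\beta$, then for all $n\ge2$,*
$$
\mathcal R(\widehat m_n)\le K_n\,n^{-\kappa}.
$$

For a nonnegative sequence $\gamma=(\gamma_k)$, let $\mathcal R_n^*(\gamma)$ be the minimax risk over the quasi-associated sequences that satisfy (H₁), (H₃) and $\lambda_k\le\gamma_k$ for all $k\ge1$. The choice $\gamma=0$ gives independent sampling. Put
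$$
\kappa_0=\min\{1/2,\ \beta/(\beta+1)\}.
$$

**Corollary 4.1.** *We have $\mathcal R_n^*(\gamma)=n^{-\kappa_0+o(1)}$ in each of the following cases:*

*(i) $\beta>1$, and $\gamma_k=O(k^{-a})$ for some $a\ge\max\{8+7/\beta,\ 1/(\beta-1)\}$;*

*(ii) $\beta>0$, and $\gamma_k=O(k^{-a})$ for every $a$.*

For example, when $\beta=2$, covariances of order $k^{-12}$ give the same exponent as independence.

### 4.2. The uniform law of large numbers

The next theorem does not assume the regression model.

**Theorem 4.2.** *Under (H₁) and (H₂), for all integers $n\ge2$ and $\omega\ge1$,*
$$
\mathbb E\sup_{\varphi\in\mathcal T_\omega}D_n(\varphi)\le K_n\Big(\frac{\omega^{1+1/a}}{\sqrt n}+\frac{\omega^2\ell}{n}\Big). \tag{4.1}
$$

The left side is at most $2$, so we may assume that $n$ is large and $\omega\le\sqrt n$. By Bernstein's inequality for trigonometric polynomials, every derivative of order $k$ of $\varphi\in\mathcal T_\omega$ is bounded by $\omega^k$.

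Keeping only the first $d$ coordinates of $X_i$ preserves (H₁) and (H₂). It changes the left side of (4.1) by an amount tending to zero as $d\to\infty$. We may thus assume that $X_i\in\mathbb R^d$ with $d\ge n^2$. We may also replace $\mathcal T_\omega$ by a $1/n$-net $\Phi\subset\mathcal T_\omega$ for the supremum norm, with
$$
\log|\Phi|\le(2\omega+1)^2\log(3n).
$$

Let $\Pi$ be the orthogonal projection onto the span $H_0$ of the $n^2$ leading eigenvectors of $\mathbb E(X_0\otimes X_0)$, and let $\mathbb B$ be the unit ball of $H_0$. Define
$$
\widetilde Z_i=(\Pi X_i+U_i,\ Y_i+U_i'/n),
$$
where the $U_i$ are uniform on $\mathbb B$, the $U_i'$ are uniform on $[-1,1]$, and all are independent of each other and of the data. This noise is used only in the proof.

**Lemma 4.1.** *(i) Replacing $Z_i$ by $\widetilde Z_i$ decreases $\mathbb E\sup_{\varphi\in\Phi}D_n(\varphi)$ by at most $C\omega\sqrt{\log n/n}$.*

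*(ii) Let $I,J\subset\{1,\dots,n\}$ be at distance at least $\ell$. For all measurable functions $F$ of $(\widetilde Z_i)_{i\in I}$ and $G$ of $(\widetilde Z_j)_{j\in J}$ with values in $[0,1]$,*
$$
|\mathrm{Cov}(F,G)|\le\alpha:=Cn^{-1/2}. \tag{4.2}
$$

The sets $I$ and $J$ may be interlaced, and this will be essential.

Let $g$ be a standard Gaussian vector in $H_0$. For $\vartheta\in H_0$ and $\|x\|\le2$, put
$$
\widetilde\varphi_\vartheta(x,y)=\sum_{k\ge0}\frac1{k!}\Big(-\frac{\|x\|^2}{2\omega^2}\Big)^k\partial_u^{2k}\varphi(y,\langle\vartheta,x\rangle). \tag{4.3}
$$
This operation multiplies the frequency $j$ in $u$ by $\exp(j^2\|x\|^2/(2\omega^2))$. Hence, using also Bernstein's inequality,
$$
\mathbb E_g\,\widetilde\varphi_{\theta+g/\omega}(x,y)=\varphi(y,\langle\theta,x\rangle),\qquad|\widetilde\varphi_\vartheta|\le e^2. \tag{4.4}
$$
Let $Q$ be the law of $\widetilde Z_0$. For a block $w=(z_1,\dots,z_\ell)$, let $\xi_w=\ell^{-1}\sum_i\delta_{z_i}-Q$, and define
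$$
f^{(p)}_{\varphi,\theta}(w)=\mathbb E_g\big[\xi_w(\widetilde\varphi_{\theta+g/\omega})^p\big].
$$
Thus $f^{(1)}_{\varphi,\theta}$ is the centred block average of $\varphi(y,\langle\theta,x\rangle)$.

**Lemma 4.2.** *Uniformly on $\Phi\times\mathbb B$,*
$$
\mathbb Ef^{(2)}_{\varphi,\theta}(\widetilde Z_1,\dots,\widetilde Z_\ell)\le\sigma^2:=C\omega^{2/a}\log n/\ell .
$$

Let $B=\lfloor n/(4\ell)\rfloor$ and cut the first $4B\ell$ variables $\widetilde Z_i$ into consecutive blocks of length $\ell$. Take either the odd or the even blocks, and label them $W=(W_{b,e})$ with $b\le B$ and $e=\pm1$. For $p=1,2$, put
$$
\Delta_p=\mathbb E\sup_{\Phi\times\mathbb B}\Big|\frac1{2B}\sum_{b,e}f^{(p)}_{\varphi,\theta}(W_{b,e})-\mathbb Ef^{(p)}_{\varphi,\theta}(W_{1,1})\Big|,
\qquad
s_p^2=\mathbb E\sup_{\Phi\times\mathbb B}\frac1{2B}\sum_{b,e}f^{(2p)}_{\varphi,\theta}(W_{b,e}).
$$
The following symmetrization inequality is the main step.

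**Lemma 4.3.** *For $p=1,2$, we have $\Delta_p\le K_n\,s_p\,\omega/\sqrt B+Cn^{-1/2}$.*

These lemmas give Theorem 4.2. Indeed, $s_2\le Cs_1$ by (4.4), so
$$
s_1^2\le\sigma^2+\Delta_2\le\sigma^2+K_ns_1\omega/\sqrt B+Cn^{-1/2}.
$$
Since $n^{-1/2}\le2/\ell\le C\sigma^2$, it follows that $s_1\le C\sigma+K_n\omega/\sqrt B$. Lemma 4.3 with $p=1$ then yields
$$
\Delta_1\le K_n\Big(\frac{\sigma\omega}{\sqrt B}+\frac{\omega^2}B\Big)+Cn^{-1/2}.
$$
We add the contributions of the odd and even blocks. The remaining observations contribute at most $C\ell/n$. Since $B\ge n/(8\ell)$, Lemma 4.1(i) gives (4.1).

## 5. DISCUSSION AND APPLICATIONS

### 5.1. On polynomial decay of the covariances

Cover the integers by a stationary Poisson system of intervals whose lengths have a tail of order $k^{-a-1}$, and let $Y_i$ indicate whether $i$ is covered. This sequence is associated, hence quasi-associated, and its covariances are of order $k^{-a}$. A single interval covers the whole sample with probability at least $cn^{-a}$.

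Thus, under (H₂), even one sample mean can deviate by a constant with polynomially small probability. A union bound can then handle only polynomially many functions. Theorem 4.2 controls a class that is not even totally bounded in the supremum norm.

### 5.2. Application to other losses

Let $P_{n,\theta}$ and $P_\theta$ be the empirical and true laws of $(Y,\langle\theta,X\rangle)$, and let $\mathcal W_1$ be the Wasserstein distance.

**Corollary 5.1.** *Under (H₁) and (H₂),*
$$
\mathbb E\sup_{\|\varphi\|_2\le1}D_n(\varphi)\le K_nn^{-1/2},\qquad
\mathbb E\sup_{\|\theta\|\le1}\mathcal W_1(P_{n,\theta},P_\theta)\le K_n\,n^{-\frac12+\frac7{4(a-1)}},
$$
*where $\|\cdot\|_2$ is the Hölder norm of order two.*

Consider a twice continuously differentiable loss and a class of links bounded in $\|\cdot\|_2$. By the first bound, empirical risk minimization over the link and the index has expected excess risk $n^{-1/2+o(1)}$ at most, whether or not the single index model is correct. The second bound applies in the same way to Lipschitz links and Lipschitz losses, such as the quantile loss.

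### 5.3. On the scope of the results

For finite $a$ and $\beta<1+1/a$, a gap of order $1/a$ remains between $\kappa$ and $\kappa_0$, and we do not know which is sharp. The gap comes only from the factor $\omega^{2/a}$ in Lemma 4.2. We do not claim that the condition $a\ge8+7/\beta$ or the factor $K_n$ is optimal.

The results concern prediction in expectation. The index itself need not be identifiable under an arbitrary design. We also make no claim about the cost of computing (2.3).

## 6. PROOFS OF THE RESULTS

We use three standard facts. Here KL denotes the Kullback–Leibler divergence.

**(F₁) Cheeger's inequality** [15]. Consider a reversible chain on a finite set with stationary law $\pi$. If the stationary flow out of each set $E$ with $\pi(E)\le1/2$ is at least $h\pi(E)$, then the second eigenvalue is at most $1-h^2/2$.

**(F₂) Convex concentration** [18]. Let $\mu$ be uniform on $\{\pm1\}^B$, and let $N$ be convex and $L$-Lipschitz for the Euclidean norm. Then $N$ is sub-Gaussian under $\mu$ with parameter $CL$. By the variational formula for entropy, every law $\nu$ therefore satisfies
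$$
\Big|\int N\,d\nu-\int N\,d\mu\Big|\le CL\sqrt{\mathrm{KL}(\nu\|\mu)}.
$$

**(F₃) Dual Sudakov inequality** [14, Section 3.3]. For any seminorm $\|\cdot\|_*$ on $H_0$, the ball $\mathbb B$ can be covered by at most $\exp\{C(\mathbb E\|g\|_*/\delta)^2\}$ sets of diameter at most $\delta$ in that seminorm.

We also need the bound
$$
\mathbb E\|\Pi\zeta\|_\infty^2\le C\log n \tag{6.1}
$$
for a standard Gaussian or Rademacher vector $\zeta$ in $\mathbb R^d$. The $p$-th coordinate of $\Pi\zeta$ is sub-Gaussian with variance parameter $\Pi_{pp}\le1$, and $\sum_p\Pi_{pp}=n^2$. Hence $\mathbb E\sum_p|(\Pi\zeta)_p|^{2k}\le(2k)^kn^2$. Taking $k=\lceil\log n\rceil$ gives (6.1).

### Proof of Lemma 4.1

(i) Write $x^\perp=x-\Pi x$. Let $\zeta,\zeta'$ be independent Rademacher vectors, let $\tau$ be truncation at $\pm C\sqrt{\log n}$, and put
$$
F(x)=\tau(\langle\zeta,x^\perp\rangle)\,\tau(\langle\zeta',x^\perp\rangle).
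$$
For $C$ large, Hoeffding's inequality gives, uniformly on the unit ball,
$$
\mathbb E_{\zeta,\zeta'}F(x)F(x')=\langle x^\perp,x'^\perp\rangle^2+O(n^{-2}).
$$
By (6.1), $\mathbb E\,\mathrm{Lip}(F)^2\le C\log^2n$. The operator $\Sigma_\perp=\mathbb E(X_0^\perp\otimes X_0^\perp)$ has trace at most $1$ and norm at most $n^{-2}$. Applying (2.1) for fixed $\zeta,\zeta'$ and averaging, we get
$$
\mathbb E\langle X_0^\perp,X_k^\perp\rangle^2\le\mathrm{tr}\,\Sigma_\perp^2+Cn^{-2}+C\lambda_k\log^2n\le C(n^{-2}+\lambda_k\log^2n).
$$
Since $\sum_k\sqrt{\lambda_k}\le C$,
$$
\mathbb E\sup_{\|\theta\|\le1}\Big(\sum_{i\le n}|\langle\theta,X_i^\perp\rangle|\Big)^2\le\sum_{i,j\le n}\mathbb E|\langle X_i^\perp,X_j^\perp\rangle|\le Cn\log n. \tag{6.2}
$$
Moreover $\mathbb E|\langle\theta,U_i\rangle|\le1/n$. So the average over the noise of $\varphi(Y_i+U_i'/n,\langle\theta,\Pi X_i+U_i\rangle)$ differs from $\varphi(Y_i,\langle\theta,X_i\rangle)$ by at most $\omega(2/n+|\langle\theta,X_i^\perp\rangle|)$. Jensen's inequality and (6.2) prove (i).

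(ii) Translating the uniform law on the unit ball of dimension $D$ by a vector $v$ changes it by at most $C\sqrt D\|v\|$ in total variation. Indeed, the ratio of the volumes of the unit balls of dimensions $D-1$ and $D$ is at most $C\sqrt D$. Here $D=n^2$. The averages of $F$ and $G$ over the noise are therefore $Cn$-Lipschitz functions of $(Z_i)_{i\in I}$ and $(Z_j)_{j\in J}$. The two sets of noises are independent, so (2.1) gives
$$
|\mathrm{Cov}(F,G)|\le Cn^2\cdot n\sum_{k\ge\ell}\lambda_k\le Cn^3\ell^{1-a}\le Cn^{-1/2}.\qquad\square
$$

### Proof of Lemma 4.2

Fix $g$ and let $\vartheta=\theta+g/\omega$. Differentiating (4.3) shows that the average of $\widetilde\varphi_\vartheta(\widetilde Z_i)$ over the noise is a Lipschitz function of $Z_i$ on $\{\|x\|\le1\}$, with constant
$$
C\omega(1+\|\vartheta\|_\infty)\le C(\omega+\|g\|_\infty).
$$
It has a bounded extension with the same constant. By (2.1) and (4.4),
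$$
|\mathrm{Cov}(\widetilde\varphi_\vartheta(\widetilde Z_0),\widetilde\varphi_\vartheta(\widetilde Z_k))|\le C\min\{1,(\omega+\|g\|_\infty)^2k^{-a}\}.
$$
Average over $g$ using (6.1), and sum over $k$. The sum is at most $C(\omega^2+\log n)^{1/a}$, which proves the lemma. $\square$

### Proof of Lemma 4.3

Round each $\widetilde Z_i$ to a fine finite subset of its domain. Inequality (4.2) is preserved, and $\Delta_p$ and $s_p$ converge to their original values as the mesh tends to zero. So we may assume that $W$ takes finitely many values. States of probability zero are discarded.

Fix $p$ and write $f=f^{(p)}$ and $s=s_p$. Let $s(W)^2$ be the supremum whose expectation is $s^2$.

Let $\epsilon$ be uniform on $\{\pm1\}^B$ and independent of $W$. Define the labelled half-sample and its complement by
$$
S=\big(\epsilon,(W_{b,\epsilon_b})_b\big),\qquad S^c=\big(-\epsilon,(W_{b,-\epsilon_b})_b\big),
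$$
and put $T_{\varphi,\theta}(S)=B^{-1}\sum_bf_{\varphi,\theta}(W_{b,\epsilon_b})$. By Jensen's inequality,
$$
\Delta_p\le\mathbb E\sup_{\Phi\times\mathbb B}|T_{\varphi,\theta}-\mathbb ET_{\varphi,\theta}|. \tag{6.3}
$$

**Step 1. A chain with a spectral gap.**

For sets $E,E'$ of values of $S$, let
$$
\mathcal E(E,E')=\mathbb E[\mathbb P(E\mid W)\,\mathbb P(E'\mid W)].
$$
Put $F=\mathbb 1_E$ and $F_1=F-\mathbb E(F\mid\epsilon)$. Since $\epsilon$ is independent of $W$, we have $\mathbb E(F\mid W)-\mathbb EF=\mathbb E(F_1\mid W)$. Given $W$, the variables $S$ and $S^c$ have the same law. Therefore
$$
\mathrm{Var}\,\mathbb E(F\mid W)\le\mathbb E\Big(\frac{F_1(S)+F_1(S^c)}2\Big)^2\le\frac{\mathrm{Var}F+\alpha}2,
$$
where we applied (4.2) conditionally on $\epsilon$. It follows that
$$
\mathcal E(E,E^c)=\mathrm{Var}F-\mathrm{Var}\,\mathbb E(F\mid W)\ge\frac{\mathbb P(E)\mathbb P(E^c)-\alpha}2. \tag{6.4}
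$$

Call $E$ *isolated* if $\mathbb P(E)\le3/4$ and $\mathcal E(E,E^c)\le\mathbb P(E)/32$. By (6.4), an isolated set has probability less than $8\alpha$, which is at most $1/4$ for large $n$. Let $E_0$ be a maximal isolated set, possibly empty, and let $\Omega=E_0^c$.

If $E\subset\Omega$ is nonempty and $\mathbb P(E)\le1/2$, then $E_0\cup E$ has probability at most $3/4$ and is not isolated. Subtracting the flow out of $E_0$ gives
$$
\mathcal E(E,\Omega\setminus E)\ge\mathbb P(E)/32. \tag{6.5}
$$

Let $\pi$ be the law of $(S,W)$ conditioned on $S\in\Omega$. Its density is at most $2$. Construct the stationary chain
$$
S_0,W_0,S_1,W_1,\dots
$$
by alternating the two conditional laws of $\pi$. The transition operator $\mathcal AF=\mathbb E_\pi(\mathbb E_\pi(F\mid W)\mid S)$ of $(S_t)$ is self-adjoint and positive semidefinite. The flow from $E$ to $\Omega\setminus E$ equals
$$
\frac1{\mathbb P(\Omega)}\,\mathbb E\,\frac{\mathbb P(E\mid W)\,\mathbb P(\Omega\setminus E\mid W)}{\mathbb P(\Omega\mid W)},
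$$
with $0/0=0$. By (6.5), it is at least $\pi(E)/32$ whenever $\pi(E)\le1/2$. Fact (F₁), applied to each coordinate, gives for every Hilbert-valued $F$
$$
\|\mathcal A^mF-\pi F\|_{L^2(\pi)}\le e^{-m/2048}\|F\|_{L^2(\pi)}. \tag{6.6}
$$

For $v\subset\mathbb B$, define
$$
N_v(S)=\sup_{\varphi\in\Phi,\ \theta\in v}|T_{\varphi,\theta}(S)-\pi T_{\varphi,\theta}|.
$$
The statistics $T_{\varphi,\theta}$ are uniformly bounded, so (6.3) gives
$$
\Delta_p\le\mathbb EN_{\mathbb B}(S_0)+C\alpha. \tag{6.7}
$$

**Step 2. Following a selected set along the chain.**

Let $v$ be a subset of $\mathbb B$ selected, as a function of $S_0,\dots,S_t$, from a fixed family of at most $e^h$ sets. We claim that
$$
\mathbb EN_v(S_t)-\mathbb EN_v(S_{t+m})\le\frac{Cs}{\sqrt B}\big(\sqrt{mh}+m\big). \tag{6.8}
$$

Given $W$, each $T_{\varphi,\theta}$ is affine in $\epsilon$, with coefficients
$$
\frac{f_{\varphi,\theta}(W_{b,1})-f_{\varphi,\theta}(W_{b,-1})}{2B}.
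$$
Since $(f^{(p)})^2\le f^{(2p)}$, the function $N_v$ is convex in $\epsilon$ with Lipschitz constant at most $s(W)/\sqrt B$.

Let $u\ge t$ and condition on $(W_u,v)$. The signs of $S_{u+1}$ then have the law $\pi_{W_u}$, which is the uniform law $\mu$ conditioned on $\Omega$. Let $\nu$ be the conditional law of the signs of $S_u$. We have
$$
\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|\pi_{W_u})+\mathrm{KL}(\pi_{W_u}\|\mu).
$$
The first term on the right has expectation $I_u:=I(v;S_u\mid W_u)$, the conditional mutual information. By Jensen's inequality, the second has expectation
$$
\mathbb E_\pi\log\frac1{\mathbb P(\Omega\mid W)}\le\log\frac1{\mathbb P(\Omega)}\le\log2.
$$
Compare both $\nu$ and $\pi_{W_u}$ with $\mu$ by (F₂). Since $\mathbb E_\pi s(W)^2\le2s^2$, the Cauchy–Schwarz inequality gives
$$
\mathbb EN_v(S_u)-\mathbb EN_v(S_{u+1})\le CsB^{-1/2}(\sqrt{I_u}+1).
$$
The variables $v,S_u,W_u,S_{u+1}$ form a Markov chain, so
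$$
I_u=I(v;S_u)-I(v;W_u)\le I(v;S_u)-I(v;S_{u+1}).
$$
Hence $\sum_{u\ge t}I_u\le h$. Summing over $m$ steps proves (6.8).

**Step 3. Following a selected point.**

We show that
$$
\rho:=\mathbb E\sup_{\Phi\times\mathbb B}|T_{\varphi,\theta}-\mathbb E(T_{\varphi,\theta}\mid W)|\le Cs\,\omega\sqrt{\log n/B}, \tag{6.9}
$$
where the expectations refer to the original law of $(S,W)$. Fix $W$ and put
$$
\chi_b(\varphi,\vartheta)=\tfrac12\big(\xi_{W_{b,1}}(\widetilde\varphi_\vartheta)^p-\xi_{W_{b,-1}}(\widetilde\varphi_\vartheta)^p\big).
$$
Consider the prior under which a sign and $\varphi\in\Phi$ are uniform and $\vartheta\sim\mathcal N(0,\omega^{-2}I)$. For $\lambda>0$, let $\Xi$ be the prior mean of
$$
\exp\Big(\pm\lambda\sum_b\epsilon_b\chi_b-\frac{\lambda^2}2\sum_b\chi_b^2\Big).
$$
Then $\mathbb E_\epsilon\Xi\le1$. The law that fixes the sign and $\varphi$ and takes $\vartheta=\theta+g/\omega$ has divergence from the prior at most $h_0=\log(2|\Phi|)+\omega^2/2$. The variational formula for entropy gives, simultaneously for all $(\varphi,\theta)$,
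$$
\lambda B\,|T_{\varphi,\theta}-\mathbb E(T_{\varphi,\theta}\mid W)|\le h_0+\log\Xi+\frac{\lambda^2}2Bs(W)^2.
$$
Take the supremum, average over $\epsilon$, optimize in $\lambda$ and average over $W$. This yields $\rho\le s\sqrt{2h_0/B}$, which is (6.9).

Both $(S_u,W_u)$ and $(S_{u+1},W_u)$ have law $\pi$, whose density is at most $2$. So for every $(\varphi,\theta)$ determined by $S_0,\dots,S_t$,
$$
\mathbb E|T_{\varphi,\theta}(S_t)-(\mathcal A^mT_{\varphi,\theta})(S_t)|\le4m\rho. \tag{6.10}
$$

**Step 4. Revealing the index gradually.**

Let $q$ be the smallest even integer not less than $e^{\sqrt{\log n}}$, and let $R=2^{\lceil\sqrt{\log n}\rceil+7}$. Let $J\ge0$ be the smallest integer with $q^{J+1}\ge4\omega R$. For large $n$,
$$
4\omega R\le n,\qquad J+1\le\lceil\sqrt{\log n}\rceil,\qquad2^q\ge n^6.
$$
For $0\le j\le J$, set
$$
k_j=q^{J+1-j},\qquad\delta_j=\frac{k_j}{\omega R},\qquad m_j=\lceil6144\,k_j\log n\rceil,\qquad t_j=\sum_{i<j}m_i.
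$$
Then $k_0\le4\omega Rq$, and the factor in (6.6) is at most $n^{-3k_j}$ when $m=m_j$.

Write $\|\theta\|_{(k)}=(\int|\langle\theta,x\rangle|^kdQ)^{1/k}$. Since $\|x\|\le2$, we have $\mathbb E\|g\|_{(k)}\le2\sqrt k$, and $\mathbb B$ has diameter at most $4\le\delta_0$ in each of these seminorms. Applying (F₃) and taking common refinements, we obtain nested partitions $\mathcal P_0=\{\mathbb B\},\mathcal P_1,\dots,\mathcal P_J$. The cells of $\mathcal P_j$ have $\|\cdot\|_{(k_j)}$-diameter at most $\delta_j$, and
$$
\log|\mathcal P_j|\le C\sum_{1\le i\le j}k_i/\delta_i^2\le C\omega^2R^2/k_j. \tag{6.11}
$$

Put $v_0=\mathbb B$. At time $t_j$, for $j<J$, choose a cell $v_{j+1}\in\mathcal P_{j+1}$ contained in $v_j$ such that
$$
N_{v_{j+1}}(S_{t_j})=N_{v_j}(S_{t_j}).
$$
The waiting time $m_j$ is proportional to $k_j$, while the entropy bound for $\mathcal P_{j+1}$ is proportional to $q/k_j$. Thus (6.8) and (6.11) give the same bound at every scale:
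$$
\mathbb EN_{v_j}(S_{t_j})-\mathbb EN_{v_{j+1}}(S_{t_{j+1}})\le CsB^{-1/2}\,\omega Rq\log n.
$$
At time $t_J$, choose $(\varphi,\theta_{J+1})\in\Phi\times v_J$ attaining $N_{v_J}(S_{t_J})$ up to $1/n$. Summing over $j$ and using (6.9) and (6.10), we obtain
$$
\mathbb EN_{\mathbb B}(S_0)\le\frac{K_ns\omega}{\sqrt B}+\frac1n+\mathbb E\big|(\mathcal A^{m_J}T_{\varphi,\theta_{J+1}})(S_{t_J})-\pi T_{\varphi,\theta_{J+1}}\big|. \tag{6.12}
$$

It remains to bound the last term. Fix a representative of each cell, and let $\theta_j$ be that of $v_j$ for $j\le J$. Then $\theta_0$ is deterministic, $\theta_{j+1}$ is determined at time $t_j$, and
$$
\|\theta_{j+1}-\theta_j\|\le2,\qquad\|\theta_{j+1}-\theta_j\|_{(k_j)}\le\delta_j,\qquad0\le j\le J. \tag{6.13}
$$

**Step 5. The chain forgets the selection.**

Call a family $(\mu^S)_{S\in\Omega}$ of complex measures on $H_0$ a *kernel of order $h$* if $|\mu^S|\le\Gamma^S$ for some probability measures $\Gamma^S$ on $\{\|u\|\le2h\omega\}$ whose mean $\overline\Gamma=\pi\Gamma$ satisfies
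$$
\Big(\int|\langle\eta,u\rangle|^k\,d\overline\Gamma(u)\Big)^{1/k}\le h\omega\|\eta\|_{(k)}\qquad\text{for all }\eta\in H_0,\ k\ge1. \tag{6.14}
$$
Write $\widehat\mu(\theta)=\int e^{i\langle\theta,u\rangle}d\mu(u)$.

*Claim.* For $0\le j\le J$ and every kernel $\mu$ of order $2^{J-j+2}$, the family $\nu=\mathcal A^{m_j}\mu-\pi\mu$ satisfies
$$
\mathbb E\big|\widehat\nu^{\,S_{t_j}}(\theta_{j+1})\big|\le2^{-k_j}. \tag{6.15}
$$

We argue by induction on $j$. Write $k=k_j$, $m=m_j$, $h=2^{J-j+2}$ and $\eta=\theta_{j+1}-\theta_j$. Note that $k$ is even, $h\le R/64$ and $2h\omega\le n$. We have $|\nu|\le2\Gamma_1$, where $\Gamma_1=(\mathcal A^m\Gamma+\overline\Gamma)/2$ also has mean $\overline\Gamma$.

In the integral defining $\widehat\nu(\theta_j+\eta)$, expand $e^{i\langle\eta,u\rangle}$ up to degree $k-1$. The remainder has modulus at most $\langle\eta,u\rangle^k/k!$.

*The remainder.* The tensor $F(S)=\int u^{\otimes k}d\Gamma^S(u)$ has Hilbert norm at most $n^k$. By (6.13) and (6.14),
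$$
\int\langle\eta,u\rangle^k\,d|\nu^S|\le2(h\omega\delta_j)^k+2^k\|(\mathcal A^mF)(S)-\pi F\|.
$$
Using (6.6) and $k!\ge(k/e)^k$, the expected contribution of the remainder is at most
$$
2(eh/R)^k+2^kn^{-2k}\le2\cdot16^{-k}+2^kn^{-2k}. \tag{6.16}
$$

*The polynomial part.* By the Cauchy–Schwarz inequality and $\|\eta\|\le2$, its squared modulus is at most $e^4G^{S_{t_j}}(\theta_j)$, where
$$
G^S(\theta)=\sum_{l<k}\frac1{l!}\Big\|\int u^{\otimes l}e^{i\langle\theta,u\rangle}d\nu^S(u)\Big\|^2
=\iint\sum_{l<k}\frac{\langle u,u'\rangle^l}{l!}\,e^{i\langle\theta,u-u'\rangle}\,d\nu^S(u)\,d\overline{\nu^S}(u').
$$
The first expression and (6.6) show that $\pi G(\theta)\le3n^{-4k}$ for every deterministic $\theta$. This bounds $\mathbb EG^{S_{t_j}}(\theta_j)$ when $j=0$.

The second expression shows that $G^S=12n^{2k}\,\widehat\mu_1^{\,S}$ for a kernel $\mu_1$ of order $2h$. Indeed, the sum over $l$ has modulus at most $3n^{2k}$, so $\mu_1^S$ is dominated by the law of $u-u'$ under $\Gamma_1^S\otimes\Gamma_1^S$. Condition (6.14) follows from Minkowski's inequality.

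If $j\ge1$, the point $\theta_j$ is determined at time $t_{j-1}$. The Markov property and the induction hypothesis, applied to $\mu_1$, give
$$
\mathbb EG^{S_{t_j}}(\theta_j)=\mathbb E(\mathcal A^{m_{j-1}}G)^{S_{t_{j-1}}}(\theta_j)\le3n^{-4k}+12n^{2k}2^{-qk}\le15n^{-4k}.
$$
In both cases the polynomial part contributes at most $30n^{-2k}$. Together with (6.16), this proves (6.15).

**Step 6. Conclusion.**

Expand $\varphi$ in its Fourier series, whose coefficients have modulus at most one, and integrate over $g$. Then $f_{\varphi,\theta}(w)$ is a linear combination, with coefficients of modulus at most one, of at most $(2\omega+1)^4$ integrals
$$
\int\exp\Big(i\langle\theta,u\rangle+i\sum_{\iota\le p}l_\iota y_\iota+\frac{\sum_{\iota\le p}j_\iota^2\|x_\iota\|^2-\|u\|^2}{2\omega^2}\Big)\,d\xi_w^{\otimes p},
\qquad u=\sum_{\iota\le p}j_\iota x_\iota,
$$
with $|j_\iota|,|l_\iota|\le\omega$. These integrals do not depend on $\varphi$, and their integrands have modulus at most $e^4$.

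We have $|\xi_w|\le2Q_w$, where $Q_w$ is the average of $Q$ and the empirical measure of $w$. Averaging $Q_w$ over the selected blocks and then over $\pi$ gives a measure bounded by $2Q$. By Minkowski's inequality, each of the integrals above, averaged over the selected blocks, is therefore $4e^4$ times the Fourier transform of a kernel of order $4$.

By (6.15) with $j=J$, the last term of (6.12) is at most $C\omega^42^{-q}\le C/n$. Combining (6.7) and (6.12) completes the proof. $\square$

### Proof of Theorem 4.1

Let $V_N$ be the de la Vallée Poussin operator, applied in each variable. In one variable it is a convolution of norm at most $3$. Its output has degree at most $2N$, and it fixes polynomials of degree at most $N$. Jackson's theorem gives $\|\varphi-V_N\varphi\|_\infty\le CN^{-\beta}\|\varphi\|_\beta$.

For $N$ a power of two, write $V_N\varphi$ as a telescoping sum over dyadic degrees. Theorem 4.2 gives
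$$
\mathbb E\sup_{\|\varphi\|_\beta\le1}D_n(V_N\varphi)\le K_n\sum_{1\le2^j\le N}2^{-j\beta}\Big(\frac{2^{j(1+1/a)}}{\sqrt n}+\frac{4^j\ell}n\Big). \tag{6.17}
$$

Let $\chi$ be a smooth periodic function with $\chi(y)=y$ on $[-1,1]$. For $s\in\mathcal S_n$, put
$$
\varphi_s(y,u)=s(u)^2-2(V_{\omega_n}\chi)(y)\,s(u).
$$
This polynomial has degree at most $4\omega_n$ and satisfies $\|\varphi_s\|_\beta\le C$. For $|y|\le1$, it differs from $(y-s(u))^2-y^2$ by at most $C\omega_n^{-2\beta}$.

The function $V_{\omega_n}r$ belongs to $\mathcal S_n$. Comparing the minimizer (2.3) with $(V_{\omega_n}r,\theta^*)$ and using (2.2), we get
$$
\mathcal R(\widehat m_n)\le C\omega_n^{-2\beta}+2\,\mathbb E\sup_{s\in\mathcal S_n}D_n(\varphi_s).
$$
We have $\omega_n\le n^{1/(2(\beta+1))}$, so the condition $a\ge8+7/\beta$ implies $\ell\omega_n\le2\sqrt n$. With $N=4\omega_n$, the second term in the parentheses of (6.17) is thus at most a constant times the first. Hence
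$$
\mathcal R(\widehat m_n)\le C\omega_n^{-2\beta}+K_n\frac{\max\{1,\ \omega_n^{1+1/a-\beta}\}}{\sqrt n}\le K_nn^{-\kappa}.\qquad\square
$$

### Proof of Corollary 4.1

In case (i) we have $\kappa=\kappa_0=1/2$. In case (ii), Theorem 4.1 applies for every large $a$, and $\kappa\to\kappa_0$ as $a\to\infty$. This gives the upper bounds.

For the lower bound, a standard construction with independent data suffices. Put $b=\min(\beta,1)$ and $d=\lceil n^{1/(1+b)}\rceil$. Let $X$ be uniform on $\{e_1,\dots,e_d\}$, and take
$$
\theta^*=d^{-1/2}\sum_{p\le d}\pm e_p,\qquad r(u)=c_0\,\mathrm{sign}(\sin u)\,|\sin u|^b.
$$
Let $Y\in\{\pm1\}$ have conditional mean $r(\langle\theta^*,X\rangle)$. For small $c_0$, all the assumptions hold.

Put $\delta=r(d^{-1/2})$. Changing one sign in $\theta^*$ changes the regression function by $2\delta$ at a point of mass $1/d$. The divergence between the two laws of the sample is at most $Cn\delta^2/d\le Cc_0^2\le1/2$. Assouad's lemma [19, Section 2.7] gives
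$$
\mathcal R_n^*(\gamma)\ge c\,\delta^2\ge c\,n^{-b/(1+b)}=c\,n^{-\kappa_0}.\qquad\square
$$

### Proof of Corollary 5.1

Add the approximation error $CN^{-\beta}$ to (6.17). For $\beta=2$, take $N\asymp n^{1/4}$ and use $\ell\le2\sqrt n$. This gives the first bound.

For $\beta=1$, take $N\asymp\sqrt{n/\ell}$ and use $n^{1/a}\le\ell$. This gives the bound $K_n\sqrt{\ell/n}$. Every $1$-Lipschitz function on $[-1,1]^2$ that vanishes at the origin has a periodic extension of bounded Lipschitz norm. The second assertion follows by Kantorovich duality. $\square$
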